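\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cost}{\operatorname{cost}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\Star}{\operatorname{Star}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\abs}[1]{\lvert #1\rvert}

\title{The Space Complexity of Boolean Matrix Factorization in Data Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
How much memory does Boolean matrix factorization need when $m$ rows, each with
at most $s$ ones, arrive in a stream? We consider $p$-pass algorithms that may
return $\beta k$ factors and whose error is compared with the best solution with
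$k$ factors. Suppose for simplicity that $k\ge s$ and $\log m=s^{o(1)}$, and fix
$\gamma>0$. For $p\le\beta\le s^{1/2-\gamma}$ we show that the answer is
$m^{1/p}$, up to factors polynomial in $k$ and $s$. This much space suffices for
a $(1+\varepsilon)$-approximation, and it is necessary for any finite
approximation ratio. For all $\beta\le s^{1-\gamma}$, one pass needs space
$m/\poly(k,s)$ and $p$ passes need space $m^{\Omega(\gamma/p)}/\poly(k,s)$,
whereas for $\beta=2s$ it is enough to return the most frequent columns. The
lower bounds are unconditional and also hold for estimating the Boolean rank. In
particular, a constant number of passes requires space $2^{k^{\Omega(1)}}$ even
if polynomially many factors are allowed. Finally, when the ones arrive
individually, we show that $p$ passes need space $\Omega(m/(ps^2))$.
\end{abstract}

\section{Introduction}

Large collections of sets are common in data mining: baskets of products,
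documents of words, users and the movies they watched. Boolean matrix
factorization (BMF)~\cite{asso} summarizes such a collection by $k$ sets, the
\emph{factors}, so that every input set is close to a union of factors.
Equivalently, it approximates a bipartite graph by $k$ overlapping bicliques.
Typically the number $m$ of input sets (the rows) and the number $n$ of items
(the columns) are huge, while each row has only a small number $s$ of items.

Neumann and Miettinen~\cite{sofa} proposed to exploit this sparsity in a stream
of rows. Their algorithm \textsf{sofa} combines clustering with heavy hitters
and finds factors in one pass and $O(ks\log m)$ space. They proved that a
version of it recovers planted clusters in random graphs, but for BMF it is a
heuristic. The streaming algorithms that do have multiplicative guarantees treat
the $2^k$ unions of factors as cluster centers, and their space is at least
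exponential in $k$~\cite{bgjk,vvwz}.

This leaves a basic question. Can a few passes and $\poly(k,s,\log(mn))$ space
give a worst-case guarantee for BMF, perhaps with more than $k$ factors? For real
low-rank approximation, one pass and $O(k/\varepsilon)$ stored vectors give a
$(1+\varepsilon)$-approximation~\cite{fd}. The known hardness results for
BMF~\cite{chhk,cik} concern running time, so they do not say whether a stream can
be compressed into a small summary on which an expensive solver is run later.

\subsection*{Our Contributions}

We answer the question in the negative and determine the tradeoff between passes
and space. Let $\beta$ be the factor by which the algorithm may exceed $k$. The
following table suppresses factors $\poly(k,s,1/\varepsilon,\log n)$ and assumes
$k\ge s$ and $\log m=s^{o(1)}$. In each line, the space suffices for a
$(1+\varepsilon)$-approximation and is necessary for every finite ratio.

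\begin{center}
\begin{tabular}{lll}
\hline
Passes & Extra factors & Space\\
\hline
$1$ & $1\le\beta\le s^{1-\gamma}$ & $m$\\
$p$ & $p\le\beta\le s^{1/2-\gamma}$ & $m^{1/p}$\\
$p$ & $p\le\beta\le s^{1-\gamma}$ & $m^{\Theta_\gamma(1/p)}$\\
$1$ & $\beta\ge 2s$ & $1$\\
\hline
\end{tabular}
\end{center}

The last line is achieved by an algorithm that does not group columns at all: it
returns each of the $2ks$ most frequent columns as a factor. By the first line, a
one-pass algorithm that saves a factor $s^{\gamma}$ over this solution needs, up
to a factor $\poly(k,s)$, as much space as storing the matrix.

The lower bounds are our main contribution. The difficulty is that BMF solutions
can be concatenated. If the rows are divided among $t$ players, each player can
announce an optimal solution for its own rows, which gives $\beta=t$ with almost
no communication. A hard instance therefore needs nearly $s$ players. Their rows
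must have a small common solution, and yet no small summary may allow their
solutions to be merged. We construct such instances by letting the \emph{later}
rows decide which of a player's rows is the one that matters.

We also consider streams in which the ones arrive individually, a setting that
was left for future work in~\cite{sofa}. There, additional passes reduce the
space only linearly.

\textbf{Outline of the Paper.}
Section~\ref{sec:prelim} defines the model and states the results.
Section~\ref{sec:alg} gives the algorithms. The hard instances are built in
Section~\ref{sec:hard} and analyzed in Section~\ref{sec:theory}.
Section~\ref{sec:related} covers related work and Section~\ref{sec:concl} lists
what remains open.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Boolean Matrix Factorization (BMF)}

We identify the rows of $B\in\{0,1\}^{m\times n}$ with subsets of $[n]$, each of
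size at most $s$. For a family $R$ of subsets of $[n]$ and a row $x$, let
\[
 \cost(x,R)=\min_{R'\subseteq R}\Bigl|\,x\,\triangle\bigcup_{F\in R'}F\,\Bigr|,
 \qquad \cost(B,R)=\sum_{\text{rows }x}\cost(x,R).
\]
This is the number of wrong entries when $R$ is the right factor matrix and the
left factor matrix is chosen optimally. The latter can be written out row by row
in one further pass, so we only count the passes used to find $R$. Let $\OPT_k$
be the least cost of a family with at most $k$ factors. We say that $R$
\emph{generates} $x$ if $\cost(x,R)=0$. The \emph{Boolean rank} of $B$, or simply
its rank, is the least $k$ with $\OPT_k=0$.

A row that uses a factor of size more than $2s$ has more than $s$ errors, which is
worse than using no factor. Hence some optimal solution has only factors of size
at most $2s$.

\subsection{BMF in Data Streams}

The rows arrive in an arbitrary order, which is the same in every pass.
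Algorithms have free random bits and unlimited time, and the output is determined
by the final memory state and the random bits. A word has $O(\log(mn))$ bits, and
$\log$ is the binary logarithm.

We prove lower bounds for two problems. In \emph{$(k,K)$-search}, $B$ has rank at
most $k$ and we must return at most $K$ factors that generate all rows. Every
algorithm that returns $K$ factors of cost at most a finite multiple of $\OPT_k$
solves this problem. In \emph{$(k,K)$-gap}, we must accept if the rank is at most
$k$ and reject if it exceeds $K$.

\begin{theorem}
\label{thm:lower}
For every $\gamma\in(0,1/4)$ there is a constant $C$ such that the following holds
for all $s\ge C$, $n\ge ks$, $m\ge2$ and $p,\beta\ge1$. Suppose that a $p$-pass
algorithm with $S\ge1$ bits of memory solves $(k,\beta k)$-search or
$(k,\beta k)$-gap with probability at least $2/3$.
\begin{enumerate}[label=(\alph*)]
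\item If $k\ge s^{1/2+\gamma}$ and $\beta\le s^{1/2-\gamma}/(\log m)^C$, then
 $S\ge m^{1/p}/(ks^5)$.
\item If $k\ge s^{\gamma}$ and $\beta\le s^{1-\gamma}/(\log m)^C$, then
 $S\ge m^{1/(1+(p-1)\lceil2/\gamma\rceil)}/(ks^5)$.
\end{enumerate}
\end{theorem}

For $p=1$, part~(b) gives $S\ge m/(ks^5)$. Some lower bound on $k$ is needed,
because a matrix of rank $k$ has at most $2^k$ distinct rows. The next two results
show that the exponent in~(a) is optimal for $\beta\ge p$ and that the range of
$\beta$ in~(b) is nearly optimal.

\begin{theorem}
\label{thm:upper}
Let $\varepsilon\in(0,1]$ and $1\le p\le\log m$. There is a $p$-pass algorithm that
uses $O\bigl((ms)^{1/p}\,ks^2\varepsilon^{-2}\log(mn)\bigr)$ words and, with
probability at least $1-1/m$, returns at most $pk$ factors of cost at most
$(1+\varepsilon)\OPT_k$. The same resources suffice for $(k,pk)$-gap.
\end{theorem}

\begin{proposition}
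\label{prop:hh}
For $\varepsilon\in(0,1]$, a deterministic one-pass algorithm with
$O(ks/\varepsilon)$ words returns at most $2ks$ factors of cost at most
$(1+\varepsilon)\OPT_k$.
\end{proposition}

We note two consequences. First, take $k=\lceil s^\gamma\rceil$, $n=ks$ and
$\log m=\lfloor s^{\gamma/C}\rfloor$ in~(b), with $\gamma$ small. It follows that
for all constants $a$ and $p$, a $p$-pass approximation algorithm that may return
$k^a$ factors needs space $2^{k^{\Omega(1)}}$, on inputs where $n$ and $\log m$
are polynomial in $k$. Second, in the range of~(b) with $\beta\ge\log m$ and
$n=ks$, the number of passes needed to reach space $\poly(k,s)$ is
$\Theta(1+\log m/\log(ks))$.

In an \emph{edge stream}, the positions of the ones of $B$ arrive in arbitrary
order, each exactly once. Proposition~\ref{prop:hh} still holds in this model, but
Theorem~\ref{thm:upper} does not.

\begin{proposition}
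\label{prop:edge}
Let $s$ be sufficiently large, $n=s$, $s^3\le m\le2^{s/4}$ and
$k=2\lceil\log s\rceil+1$. Solving $(k,s/4)$-search with probability $2/3$ in $p$
passes over an edge stream requires $\Omega(m/(ps^2))$ bits.
\end{proposition}

\subsection{Communication Protocols}

A \emph{protocol} has an ordered set of players with private inputs, and it may use
public and private coins. In each round, the players in order write one message
each on a blackboard. The output is a function of the blackboard and the public
coins. In particular, the output of a $0$-round protocol is independent of the
inputs. If the players hold consecutive parts of a stream, a $p$-pass algorithm
with $S$ bits gives a $p$-round protocol with $S$-bit messages. The
\emph{distance} of two random variables is the total variation distance of their
laws.

\section{Algorithms: Recover the Factors}
\label{sec:alg}

Both algorithms are applications of known techniques. Their role is to show that
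Theorem~\ref{thm:lower} is tight.

\subsection{Warm Up: Heavy Hitters}

The following argument uses the tail guarantee of Berinde et al.~\cite{bcis} for
the Misra--Gries data structure~\cite{mg}.

\begin{proof}[Proof of Proposition~\ref{prop:hh}]
Let $r=2ks$; we may assume $n>r$. Insert the column index of every one of $B$ into
a Misra--Gries structure with $h=r+\lceil r/\varepsilon\rceil$ counters. Return
the $r$ columns with the largest estimates as singleton factors.

Let $\rho$ be the number of ones outside the $r$ most frequent columns. An optimal
solution touches at most $r$ columns, so $\rho\le\OPT_k$. Suppose that the
structure performs $\Delta$ decrement steps. Each step discards ones from $h+1$
distinct columns, so $(h+1-r)\Delta\le\rho$. Every estimate is at most the true
count and at least the true count minus $\Delta$. Hence at most
$\rho+r\Delta\le(1+\varepsilon)\rho$ ones lie outside the returned columns.
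\end{proof}

\subsection{BMF Using Adaptive Sampling}

Let $\mathcal H$ be the set of families of at most $k$ sets of size at most $2s$.
Then $\abs{\mathcal H}\le(n+1)^{2ks}$. Put $\eta=\varepsilon/12$,
$\theta=(ms)^{-1/p}$ and
$w=\lceil3\eta^{-2}\theta^{-1}\ln(2pm\abs{\mathcal H})\rceil$. Pass
$i=1,\dots,p$ works as follows.
\begin{enumerate}
\item Let $c(x)=\cost(x,R_1\cup\dots\cup R_{i-1})$. Using reservoir sampling, draw
 $w$ rows independently with probability proportional to $c(x)$. Stop if all
 $c(x)$ are zero.
\item Let $R_i\in\mathcal H$ minimize the sample average $\hat\mu(R)$ of
 $\min\{1,\cost(x,R)/c(x)\}$.
\end{enumerate}
The output is the union of the families $R_i$.

\emph{Space Usage and Running Time.}
The samples take $O(ws)$ words and the factors take $O(pks)$ words, which is within
the claimed bound. Costs and minimizers are found by enumeration in the same
space. The running time is exponential.

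\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\Phi_i=\cost(B,R_1\cup\dots\cup R_i)$, so $\Phi_0\le ms$. In pass $i$, the
expectation of $\hat\mu(R)$ is
$\mu(R)=\sum_x\min\{c(x),\cost(x,R)\}/\Phi_{i-1}$. By Bernstein's inequality,
$\abs{\hat\mu(R)-\mu(R)}\le\eta(\mu(R)+\theta)$ fails with probability at most
$2\exp(-\eta^2\theta w/3)$. So with probability at least $1-1/m$ it holds for all
$R\in\mathcal H$ in all passes. For an optimal $R^*\in\mathcal H$ we then have
$\mu(R_i)\le(1+3\eta)\mu(R^*)+3\eta\theta$. Since $\Phi_i\le\mu(R_i)\Phi_{i-1}$ and
$\mu(R^*)\Phi_{i-1}\le\OPT_k$, we get
\[
 \Phi_i\le(1+\varepsilon/4)\OPT_k+(\varepsilon/4)\,\theta\,\Phi_{i-1}.
\]
Therefore $\Phi_p\le(1+3\varepsilon/4)\OPT_k+\varepsilon/4$. Costs are integers, so
$\Phi_p\le(1+\varepsilon)\OPT_k$, also when $\OPT_k=0$.

For the gap problem, run the first $p-1$ passes. If $\OPT_k=0$, the recurrence
gives $\Phi_{p-1}\le(ms)^{1/p}$. In the last pass, store the rows of positive cost.
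Accept if there are at most $(ms)^{1/p}$ of them and they have rank at most $k$.
Acceptance implies that $B$ has rank at most $pk$.
\end{proof}

\section{Hard Instances}
\label{sec:hard}

We first describe the idea for one pass. There is one column per player, and all
rows of player $j$ contain column $j$ and all later columns. Player $j$ has $N$
rows. A small family of factors explains column $j$ in all of them except one, the
\emph{special} row. Which row is special depends on which of these factors contain
column $j$. As this column has so far consisted of ones, that information only
appears after player $j$ has spoken. So the algorithm knows almost nothing about
the special rows. It cannot tell whether their ones in the columns of their owners
can be explained by a few more factors.

The remaining ones must be explained cheaply too. For this we use fixed factors,
called \emph{stars}, which are shared by many copies of the instance. This yields
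a gap of about $\sqrt s$. To approach $s$, we place an instance at each node of a
tree and let different nodes share stars. The sharing creates unwanted ones, and
the main step of the analysis (Lemma~\ref{lem:no}) shows that they do not help.

\textbf{Parameters.}
Fix integers $D,g,p,\ell\ge1$ and a power of two $q\ge\max\{8,p\ell\}$. Let
\[
 t=q^g,\qquad N=2^\ell,\qquad \Lambda=[t]^D,\qquad T=t^D,\qquad n_0=tT .
\]
We order $\Lambda$ lexicographically and view it as the leaves of a $t$-ary tree.
The \emph{inner nodes} are the prefixes $j_{<d}$ with $j\in\Lambda$ and $d\in[D]$;
there are at most $2T/t$ of them. The leaves are the players, and the columns are
$[t]\times\Lambda$.

\subsection{Hiding an Input Among Decoys}

Let $P$ be an ordered set and let $W=(W_j)_{j\in P}$ be random variables, possibly
dependent. To \emph{hide} $W$, draw independent uniform \emph{pointers}
$\alpha_j\in\{0,1\}^\ell$ and put
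\[
 W_j^+=\bigl(\alpha_{<j},\ (W_j[a])_{a\in\{0,1\}^\ell}\bigr),
\]
where $\alpha_{<j}=(\alpha_u)_{u<j}$. The table has the \emph{true} entry
$W_j[\alpha_j]=W_j$. Its other entries are \emph{decoys}, drawn independently from
the marginal law of $W_j$. Note that $W_j^+$ does not include $\alpha_j$, and that
its marginal law depends only on the marginal law of $W_j$.

We will hide $p$ times, in \emph{layers} $\lambda=1,\dots,p$, with $P=[t]$ for
$\lambda<p$ and $P=\Lambda$ for $\lambda=p$. The pointers are encoded as sets in the
following way. Fix distinct points $\xi_{\lambda,z}\in\F_q$ for $\lambda\in[p]$ and
$z\in[\ell]$. Assign distinct polynomials $f_j$ over $\F_q$ of degree less than $g$
to the elements of $[t]$, and distinct polynomials $f_j$ of degree less than $gD$
to the elements of $\Lambda$. For $j\in P$ and $a\in\{0,1\}^\ell$ define the set of
\emph{labels}
\[
 A_\lambda(j,a)=\{(\lambda,z,a(z),f_j(\xi_{\lambda,z})):z\in[\ell]\}.
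\]
A layer has at most $2\ell q$ labels. Let $\bar\alpha_u$ be the bitwise complement
of the pointer $\alpha_u$ of this layer, and put
\begin{align*}
 F_r&=\{u\in P: r\in A_\lambda(u,\bar\alpha_u)\},\\
 H_\lambda(j,a)&=\{u<j: u\in F_r\text{ for some }r\in A_\lambda(j,a)\}.
\end{align*}
The set $H_\lambda(j,a)$ depends on the pointers only through $\alpha_{<j}$. We have
\begin{gather}
 F_r\subseteq H_\lambda(j,a)\cup\{u:u\ge j\}\quad\text{for all }r\in A_\lambda(j,a),
 \label{eq:inside}\\
 a\ne\alpha_j\ \Longrightarrow\ j\in F_r\text{ for some }r\in A_\lambda(j,a).
 \label{eq:hit}
\end{gather}
The first property is immediate. For the second, take $z$ with
$a(z)=\bar\alpha_j(z)$.

\subsection{The Instance at an Inner Node}

The following is done independently at each inner node $v$. Every $i\in[t]$ receives
a \emph{seed} $Y_{v,i}\subseteq[t]$, which contains all $u\ge i$. The elements $u<i$
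are chosen in one of two ways.
\begin{itemize}
\item \emph{Planted seeds.} Color $[t]$ uniformly at random with $10$ colors. Include
 $u$ in $Y_{v,i}$ if $u$ and $i$ have the same color.
\item \emph{Random seeds.} Include $u$ in $Y_{v,i}$ with probability $1/10$,
 independently for all pairs $u<i$.
\end{itemize}
A single seed $Y_{v,i}$ has the same law in both cases.

Let $W^0_{v,i}=Y_{v,i}$. For $\lambda=1,\dots,p-1$, obtain $(W^\lambda_{v,i})_i$ by
hiding $(W^{\lambda-1}_{v,i})_i$ with pointers $\alpha^\lambda_{v,i}$. Every possible
value of $W^\lambda_{v,i}$ determines a \emph{list} of $N^\lambda$ subsets of $[t]$.
For $\lambda=0$, the list consists of the seed. For $\lambda\ge1$, it consists of the
sets $U\cup H_\lambda(i,a)$, where $a\in\{0,1\}^\ell$ and $U$ is in the list of table
entry $a$. Here $H_\lambda$ is computed from the pointers stored in the given value,
so decoys have lists as well. All listed sets contain $\{u:u\ge i\}$. Following the
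true pointers through all layers leads to the listed set
\begin{equation}
\label{eq:ustar}
 U^*_{v,i}=Y_{v,i}\cup\bigcup_{\lambda<p}H_\lambda(i,\alpha^\lambda_{v,i}).
\end{equation}

\subsection{The Matrix}

Identify $[t]$ with $\F_t$, keeping the order of $[t]$. For an inner node
$v=(v_1,\dots,v_{d-1})$, let $h_v(x)=\sum_{e<d}v_ex^{e-1}$. Distinct nodes of equal
depth have distinct polynomials of degree less than $D$. The \emph{stars} of depth
$d$ are the nonempty sets of the form
\[
 \Star(d,i,y)=\{u\in\Lambda: u_d=i,\ h_{u_{<d}}(i)=y\},\qquad i,y\in\F_t .
\]
They partition $\Lambda$. Over all depths there are at most $t+(D-1)t^2$ stars.

Give leaf $j$ the tuple $V_j=(W^{p-1}_{j_{<d},\,j_d})_{d\in[D]}$. Every possible value
of $V_j$ determines $N^{(p-1)D}$ \emph{patterns}: choose a set $U_d$ from the list of
its $d$-th component for each $d$, and form
\[
 X=\bigcup_{d\in[D]}\ \bigcup_{i\in U_d\setminus\{j_d\}}
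 \Star\bigl(d,i,h_{j_{<d}}(i)\bigr).
\]
Then $j\notin X$, and
\begin{equation}
\label{eq:lex}
 u\in X\quad\text{if $u$ and $j$ first differ in coordinate $d$ and }u_d\in U_d .
\end{equation}
In particular, $X$ contains all $u>j$.

Finally, hide $(V_j)_{j\in\Lambda}$ in layer $p$, with pointers $\alpha^p_j$. For each
$b\in[t]$, each $a\in\{0,1\}^\ell$ and each pattern $X$ of the entry $V_j[a]$, player
$j$ inserts the row
\begin{equation}
\label{eq:row}
 \bigl([t]\times X\bigr)\ \cup\ \bigl(\{b\}\times(\{j\}\cup H_p(j,a))\bigr).
\end{equation}
The player can compute these rows from $V_j^+$. The resulting matrix has $n_0$
columns and $n_0N^{1+(p-1)D}$ rows.

The \emph{special row} $x_{b,j}$ is the row~\eqref{eq:row} with $a=\alpha^p_j$ and with
the pattern $X^*_j$ given by $U_d=U^*_{j_{<d},j_d}$. It depends only on the true
pointers and on the seeds $Y_{j_{<d},j_d}$, which belong to $D$ different nodes. A set
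$F$ of columns \emph{serves} $(b,j)$ if $(b,j)\in F\subseteq x_{b,j}$. A family that
generates $x_{b,j}$ must contain a set that serves $(b,j)$.

\section{Theoretical Guarantees}
\label{sec:theory}

\subsection{Proof of Theorem~\ref{thm:lower}}

We show that planted seeds give low rank, that random seeds give high rank, and that
protocols cannot tell the two apart. We start with planted seeds.

\begin{lemma}
\label{lem:yes}
With planted seeds, the matrix always has rank at most
$k_0=3t(2q^2)^D+(D-1)t^2$.
\end{lemma}
\begin{proof}
Fix an inner node $v$. Let $\mathcal G_v$ consist of its $10$ color classes and the
sets $F_r$ defined by its true pointers in layers $1,\dots,p-1$. Then
$\abs{\mathcal G_v}\le10+2(p-1)\ell q\le2q^2$. We claim that for each set $U$ in the
list of $W^\lambda_{v,i}$ there is a $G\in\mathcal G_v$ with $i\in G\subseteq U$. For
$\lambda=0$, take the color class of $i$. For $\lambda\ge1$, suppose that $U$ comes
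from table entry $a$. If $a\ne\alpha^\lambda_{v,i}$, use \eqref{eq:inside}
and~\eqref{eq:hit}. Otherwise the entry is $W^{\lambda-1}_{v,i}$ and the claim follows
by induction.

Number the members of $\mathcal G_v$ as $G_{v,1},\dots,G_{v,2q^2}$, with repetitions if
necessary. For $y\in[2q^2]^D$ let
\[
 G_y=\{u\in\Lambda: u_d\in G_{u_{<d},y_d}\text{ for all }d\}.
\]
Let $X$ be a pattern of the true tuple $V_j$, formed from $U_1,\dots,U_D$. By the claim
we can choose $y$ with $j_d\in G_{j_{<d},y_d}\subseteq U_d$ for all $d$. Then
$j\in G_y\subseteq X\cup\{j\}$ by~\eqref{eq:lex}.

As factors, take all sets $[t]\times\Star(d,i,y)$, all sets $\{b\}\times F_r$ for the
labels $r$ of layer $p$, and all sets $\{b\}\times G_y$. These are at most $k_0$ sets.
Consider a row~\eqref{eq:row}. The stars generate $[t]\times X$. The sets
$\{b\}\times F_r$ with $r\in A_p(j,a)$ lie inside the row by~\eqref{eq:inside}, and they
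cover $\{b\}\times H_p(j,a)$. If $a\ne\alpha^p_j$, they also cover $(b,j)$
by~\eqref{eq:hit}. If $a=\alpha^p_j$, then $X$ is a pattern of $V_j$, so some
$\{b\}\times G_y$ lies inside the row and covers $(b,j)$.
\end{proof}

Next, we show that with random seeds no factor is useful for many special rows. Put
\[
 \kappa=\lceil200\ln n_0\rceil+10p\ell+100D^3,\qquad \tau=g(D+1),\qquad
 \omega=\kappa^{2D(\tau+1)} .
\]

\begin{lemma}
\label{lem:no}
With random seeds, with probability at least $9/10$ no set of columns serves more than
$\omega$ pairs $(b,j)$. In that case the rank is at least $n_0/\omega$.
\end{lemma}
\begin{proof}
Fix an inner node $v$ and sets $I,I'\subseteq[t]$ of size $\kappa$. By Hoeffding's
inequality, the probability that more than $\kappa^2/5$ pairs $(i,u)\in I\times I'$
satisfy $u<i$ and $u\in Y_{v,i}$ is at most $\exp(-\kappa^2/50)\le n_0^{-4\kappa}$. There
are at most $n_0^{2\kappa+1}$ triples $(v,I,I')$, so with probability at least $9/10$ this
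happens for none of them. Fix such seeds and arbitrary pointers. A distribution on $[t]$
with point masses at most $1/\kappa$ is a mixture of uniform distributions on sets of size
$\kappa$. Hence, for two independent samples $i,u$ from any such distribution and any $v$,
\begin{equation}
\label{eq:sparse}
 \Pr(u<i\text{ and }u\in Y_{v,i})\le1/5 .
\end{equation}

Suppose that $F$ serves more than $\omega$ pairs. The only element of $x_{b,j}$ with second
coordinate $j$ is $(b,j)$, so the served pairs have distinct second coordinates. These form
a set $J\subseteq\Lambda$ with $\abs J>\omega$ and
\begin{equation}
\label{eq:clique}
 u\in X^*_j\cup H_p(j,\alpha^p_j)\qquad\text{for all distinct }u,j\in J .
\end{equation}
We shrink $J$ twice and then show that a random pair violates~\eqref{eq:clique} with
positive probability.

\emph{Step 1: prefixes and stars.}
A leaf has $2D$ \emph{features}: its $D$ nonempty prefixes and the $D$ stars that contain
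it, one of each depth. Start with $J$. As long as some feature is held by at least a
$\kappa^{-\tau-1}$ fraction of the current set, but not by all of it, keep only the leaves
with this feature. Each step makes a new feature common to all remaining leaves, so there
are at most $2D$ steps. The final set $J_1$ thus has $\abs{J_1}\ge\abs J/\omega>1$. Let $v$
be the longest common prefix of $J_1$, and let $d-1<D$ be its length.

\emph{Step 2: labels.}
For $u\in J_1$ let
\[
 A(u)=A_p(u,\alpha^p_u)\cup\bigcup_{\lambda<p}A_\lambda(u_d,\alpha^\lambda_{v,u_d}),
\]
and define $\bar A(u)$ in the same way with all pointers complemented. These two sets are
disjoint and have size $p\ell$. If $u_d\ne u'_d$, counting the points at which distinct
polynomials agree gives
\begin{equation}
\label{eq:design}
 \abs{\bar A(u)\cap\bar A(u')}\le(gD-1)+(g-1)<\tau .
\end{equation}
Start with $J_1$. As long as some label lies in $\bar A(u)$ for at least a $1/\kappa$
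fraction of the current leaves $u$, but not for all, keep only those leaves. After at most
$\tau$ steps, the current set has density at least $\kappa^{-\tau}$ in $J_1$. So each
feature that is not common to $J_1$ is held by less than a $1/\kappa$ fraction of it. This
applies to all prefixes of length $d$, so the current set contains leaves with
$u_d\ne u'_d$. Since each step adds a common label, \eqref{eq:design} shows that the process
stops after fewer than $\tau$ steps. Call the result $J_2$. For a uniform $u\in J_2$:
\begin{itemize}
\item $u$ has any given feature that is not common to $J_1$ with probability less than
 $1/\kappa$; this includes all prefixes of length at least $d$;
\item $\bar A(u)$ contains any given label with probability $1$ or less than $1/\kappa$.
\end{itemize}

\emph{Step 3: a random pair.}
Let $j,u$ be independent and uniform in $J_2$. At least one of the following events occurs:
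\begin{enumerate}[label=(\roman*)]
\item $u_d\ge j_d$;
\item $u_d<j_d$ and $u_d\in Y_{v,j_d}$;
\item $A(j)\cap\bar A(u)\ne\emptyset$;
\item for some $e>d$, we have $u_e\ne j_e$ and $h_{u_{<e}}(u_e)=h_{j_{<e}}(u_e)$.
\end{enumerate}
Indeed, if (i) fails then \eqref{eq:clique} applies. If $u\in H_p(j,\alpha^p_j)$, then (iii)
holds. Otherwise $u$ lies in one of the stars that form $X^*_j$, say of depth $e$. Then
$u_e\ne j_e$, so $e\ge d$. If $e>d$, then (iv) holds. If $e=d$, then $u_d\in U^*_{v,j_d}$, and
\eqref{eq:ustar} gives (ii) or~(iii).

By symmetry, (i) has probability at most $1/2+1/(2\kappa)$. By~\eqref{eq:sparse}, (ii) has
probability at most $1/5$. A label in $A(j)$ is not in $\bar A(j)$, so it lies in $\bar A(u)$
with probability less than $1/\kappa$. Thus (iii) has probability at most
$p\ell/\kappa\le1/10$.

For (iv), fix $e>d$. If one star of depth $e$ contains $J_1$, then always $u_e=j_e$. Otherwise
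every star of depth $e$ contains $u$ with probability less than $1/\kappa$. Let $j'$ be a third
independent sample from $J_2$. By the Cauchy--Schwarz inequality,
\[
 \Pr\bigl(h_{u_{<e}}(u_e)=h_{j_{<e}}(u_e)\bigr)^2
 \le\Pr\bigl(h_{u_{<e}}(u_e)=h_{j_{<e}}(u_e)=h_{j'_{<e}}(u_e)\bigr).
\]
We have $j_{<e}=j'_{<e}$ with probability less than $1/\kappa$. If these prefixes differ, their
polynomials agree in at most $D-1$ points, and the event on the right confines $u$ to at most
$D-1$ stars of depth $e$. So the right side is at most $D/\kappa$, and (iv) has probability at
most $D\sqrt{D/\kappa}\le1/10$.

The four probabilities sum to at most $9/10+1/(2\kappa)<1$, a contradiction. The rank bound
follows because all $n_0$ pairs must be served.
\end{proof}

Now we show that each layer of hiding costs a protocol one round. The proof is a round
elimination argument in the style of~\cite{mnsw,ccm}. We need a version in which all players
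have dependent inputs and the simulation uses only their marginal laws.

\begin{lemma}
\label{lem:elim}
Fix the marginal laws of finitely valued random variables $W_j$, $j\in P$. Let $\Pi$ be an
$r$-round protocol with $S$-bit messages for the inputs $W^+$, where $r\ge1$. There is an
$(r-1)$-round protocol $\Pi'$ with $S$-bit messages for the inputs $W$ with the following
property. For every joint law of $(W,Z)$ with the given marginals, where pointers and decoys
are drawn independently of $(W,Z)$, the distance of $\bigl((\Pi(W^+),\alpha),Z\bigr)$ and
$\bigl(\Pi'(W),Z\bigr)$ is at most $\abs P\sqrt{S/N}$.
\end{lemma}
\begin{proof}
Since $\Pi'$ can draw all coins of $\Pi$ publicly, we may assume that $\Pi$ is deterministic.
Let $M=(M_j)_j$ be the messages of the first round and let $\Gamma_j=(\alpha_{<j},M_{<j})$. Then
$M_j$ is a function of $\Gamma_j$ and the table of player $j$. Let $Q_j(\cdot\mid\Gamma_j)$ be its
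law when all $N$ entries are independent samples from the law of $W_j$. Let
$Q_j(\cdot\mid\Gamma_j,a,w)$ be this law conditioned on entry $a$ being $w$.

Given $(\alpha,W,Z)$, the tables are independent. So the true law $\mathbb P$ of $(\alpha,W,Z,M)$
is obtained by drawing $(\alpha,W,Z)$ and then drawing each $M_j$ in turn from
$Q_j(\cdot\mid\Gamma_j,\alpha_j,W_j)$. Let $\mathbb Q$ be the law obtained by using
$Q_j(\cdot\mid\Gamma_j)$ instead. Under $\mathbb Q$, the pair $(\alpha,M)$ is independent of
$(W,Z)$, and $\alpha_j$, $W_j$, $\Gamma_j$ are mutually independent. For a fixed value of
$\Gamma_j$ and a table with independent entries,
\[
 \mathbf E_{\alpha_j,W_j}\,
 \mathrm{KL}\bigl(Q_j(\cdot\mid\Gamma_j,\alpha_j,W_j)\,\big\|\,Q_j(\cdot\mid\Gamma_j)\bigr)
 =\frac1N\sum_aI(M_j;W_j[a])\le\frac SN .
\]
By the inequalities of Pinsker and Jensen, the two laws of $M_j$ have expected distance at most
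$\sqrt{S/N}$ under $\mathbb Q$. Coupling the messages one at a time shows that $\mathbb P$ and
$\mathbb Q$ have distance at most $\abs P\sqrt{S/N}$.

The protocol $\Pi'$ publicly draws $(\alpha,M)$ as under $\mathbb Q$. Player $j$ puts $W_j$ in entry
$\alpha_j$ and privately draws the decoys, conditioned on the table producing $M_j$ given
$\Gamma_j$. If this event has probability zero, the player uses any table. The players then run
rounds $2,\dots,r$ of $\Pi$ and output the result together with $\alpha$. This uses only the
marginal laws. Under $\mathbb P$, conditioning on $(\alpha,W,Z,M)$ imposes one separate condition on
each table. So the same procedure, applied to a sample from $\mathbb P$, reproduces the true run of
$\Pi$ exactly. Applying one randomized map to $\mathbb P$ and $\mathbb Q$ cannot increase their
distance.
\end{proof}

For the next two lemmas, fix a $p$-round protocol with $S$-bit messages for the players $\Lambda$.
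Let $Y$ be planted seeds for all nodes, let $Y'$ be independent random seeds for all nodes, and let
$\alpha$ now denote all true pointers of all layers. Write $\out(Y)$ and $\out(Y')$ for the outputs
on the corresponding instances.

\begin{lemma}
\label{lem:indist}
The distance of $(\out(Y),\alpha,Y)$ and $(\out(Y'),\alpha,Y)$ is at most $4pT^{3/2}\sqrt{S/N}$.
\end{lemma}
\begin{proof}
Each $V_j$ has the same marginal law in both cases. Apply Lemma~\ref{lem:elim} to layer $p$, with
$Z$ consisting of $Y$ and the pointers of the other layers. At a total cost of $2T\sqrt{S/N}$, we may
then consider one $(p-1)$-round protocol with inputs $V_j$, whose output includes the pointers of
layer $p$.

We switch the seeds used in its input from $Y_v$ to $Y'_v$, one inner node $v$ at a time. In the step
for $v$, regard all random choices at the other nodes as public coins and append them to the output.
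The input of a leaf below child $i$ of $v$ is then determined by $W^{p-1}_{v,i}$, and the inputs of
leaves not below $v$ are public. We obtain a $(p-1)$-round protocol for the $t$ children of $v$ with
$TS$-bit messages. Each child simulates its own leaves, and the first and last child also simulate the
leaves before and after the subtree of $v$, respectively.

Apply Lemma~\ref{lem:elim} to layers $p-1,\dots,1$ in turn, with $Z$ consisting of $Y_v$ and the
pointers of the lower layers at $v$. The marginal laws do not depend on whether the input uses $Y_v$
or $Y'_v$, so both cases lead to the same $0$-round protocol. Its output is independent of $Y_v$. Hence
the step changes the joint law of the output, $\alpha$ and $Y$ by at most $2(p-1)t\sqrt{TS/N}$. Summing
over at most $2T/t$ nodes proves the lemma.
\end{proof}

\begin{lemma}
\label{lem:core}
Let $K\le n_0/(10\omega)$. If the protocol solves $(k_0,K)$-gap or $(k_0,K)$-search with probability at
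least $2/3$, then $S\ge N/(400p^2T^3)$.
\end{lemma}
\begin{proof}
It suffices to show that the distance in Lemma~\ref{lem:indist} is at least $1/5$. For the gap problem,
the protocol accepts with probability at least $2/3$ on planted seeds by Lemma~\ref{lem:yes}. It accepts
with probability at most $1/3+1/10$ on random seeds by Lemma~\ref{lem:no}.

For the search problem, we may assume that the output always has at most $K$ factors. Let
$\phi(R,\alpha,Y)\in[0,1]$ be the fraction of pairs $(b,j)$ for which $R$ generates the special row
$x_{b,j}$ defined by $\alpha$ and $Y$. Lemma~\ref{lem:yes} gives $\mathbf E\,\phi(\out(Y),\alpha,Y)\ge2/3$.
Let $Y''$ be fresh random seeds. Each of $Y$ and $Y''$ is independent of $(\out(Y'),\alpha)$. A special row
uses at most one seed from each node, so given $\alpha$ it has the same law under $Y$ and under $Y''$.
Linearity of expectation and Lemma~\ref{lem:no} now give
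\[
 \mathbf E\,\phi(\out(Y'),\alpha,Y)=\mathbf E\,\phi(\out(Y'),\alpha,Y'')
 \le\frac1{10}+\frac{K\omega}{n_0}\le\frac15 .
\]
So the distance is at least $2/3-1/5>1/5$.
\end{proof}

It remains to choose the parameters.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For~(a), let $D=1$, $g=\lceil2/\gamma\rceil$ and $k'=s^{1/2+\gamma}$. For~(b), let $D=\lceil2/\gamma\rceil$,
$g=2D$ and $k'=s^\gamma$. In both cases $k\ge k'$ and $\beta k'\le s/(\log m)^C$. We must show
$S\ge m^{1/E}/(ks^5)$ for $E=1+(p-1)D$. Implicit constants below depend only on $\gamma$, and $C$ is
sufficiently large in terms of them.

Let $q$ be the largest power of two with $n_0=q^\tau\le s$. Then $n_0\ge s/2^\tau$. In case~(a),
$k_0=6n_0^{1/2+1/g}$. In case~(b), $k_0=O(t^2)=O(n_0^{2/(D+1)})$. As $s\ge C$, we have $k_0\le k'$ in both
cases.

Let $\ell$ be the largest integer with $ks\,2^{\ell E}\le m$. Then $N=2^\ell\ge m^{1/E}/(2ks)$. If
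$\ell\le0$, the claim follows from $S\ge1$. Otherwise $p\ell\le E\ell\le\log m$ and $s\le m$. Since
$\beta\ge1$, we have $\log m\le s^{1/C}$, and so $q\ge\max\{8,p\ell\}$ as required. Moreover,
$\kappa=O(\log m)$ and $\omega=(\log m)^{O(1)}$.

Let $\nu=\lfloor k/k'\rfloor\ge k/(2k')$. The players insert each of their rows into each of $\nu$ disjoint
blocks of $n_0$ columns. This uses at most $ks$ columns and at most $ksN^E\le m$ rows, each with at most $s$
ones. We pad with zero rows and columns. The rank of the new matrix is $\nu$ times the rank of the original
one, and $\nu k_0\le k$. Also, if at most $\beta k$ factors generate the new matrix, then some block contains
at most $K=\beta k/\nu$ nonempty factors, and these generate the rows of that block. So the streaming
algorithm yields a protocol for $(k_0,K)$-gap or $(k_0,K)$-search. Since
\[
 K\le2\beta k'\le\frac{2s}{(\log m)^C}\le\frac{n_0}{10\omega},
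\]
Lemma~\ref{lem:core} applies. Using $T\le s$ and $800p^2\le800s^{2/C}\le s$, we get
\[
 S\ge\frac{N}{400p^2T^3}\ge\frac{m^{1/E}}{800p^2ks^4}\ge\frac{m^{1/E}}{ks^5}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:edge}}

We reduce from multiparty disjointness. Here $s$ players hold sets $I_1,\dots,I_s\subseteq[m]$, which are
either pairwise disjoint, or share one element and are otherwise pairwise disjoint. Deciding which case holds
with probability $2/3$ requires $\Omega(m/s)$ bits on a blackboard, for any number of
rounds~\cite{gronemeier,jayram}.

There are sets $x_1,\dots,x_m\subseteq[s]$ such that every family of at most $s/4$ factors generates $x_i$ for
fewer than $s$ indices $i$. Indeed, choose them independently and uniformly. There are at most $2^{s^2/4}$
families and at most $m^s\le2^{s^2/4}$ choices of $s$ indices. A fixed family generates at most $2^{s/4}$ sets,
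so it generates the $s$ chosen sets with probability at most $2^{-3s^2/4}$. A union bound proves the claim.

Player $c\in[s]$ inserts the ones of column $c$. It inserts position $(i,c)$ unless $i\in I_c$ and
$c\notin x_i$. If $i$ is the common element, row $i$ equals $x_i$. Every other row has at most one zero. All
rows with at most one zero are generated by the $2\lceil\log s\rceil$ sets that fix one binary digit of the
column index. So the rank is at most $k$.

The players run the algorithm, writing $psS$ bits if it has $S$ bits of memory. If it succeeds, the common
element, if there is one, is among the fewer than $s$ indices $i$ for which $x_i$ is generated. Players $1$ and
$2$ check these indices with $2s$ further bits. Hence $psS+2s=\Omega(m/s)$, and $m\ge s^3$ gives
$S=\Omega(m/(ps^2))$.\qed

\section{Related Work}
\label{sec:related}

The model with sparse rows is due to Neumann and Miettinen~\cite{sofa}. Their $\Omega(ks)$ lower bound counts
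the possible outputs. Bhattacharya et al.~\cite{bgjk} find exactly $k$ factors with ratio $1+\varepsilon$ in
three passes, with a fourth for the left factor, using space
$n(\log m)^{2^k}2^{\tilde O(2^{2k}/\varepsilon^2)}$. Kumar et al.~\cite{kprw} and Velingker et
al.~\cite{vvwz} give approximation and bicriteria algorithms for products over the integers and over $\F_2$.
The latter work includes streaming algorithms, based on coresets whose size is exponential in $k$. We know of no
earlier space lower bound for streaming BMF that is superpolynomial in $k$, $s$ and $\log(mn)$, even for one
pass and exactly $k$ factors.

Regarding running time, Boolean rank is hard to approximate within $n^{1-\gamma}$~\cite{chhk}, and computing it
takes time doubly exponential in $k$ under the exponential time hypothesis~\cite{cik}. See~\cite{parnas} for a
recent survey. Sharing auxiliary factors among many copies of an instance is a device from reductions of this
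kind, going back to Simon~\cite{simon}.

The closest lower bound technique is that of Chakrabarti and Wirth~\cite{cw} for set cover. They combine tree
pointer jumping~\cite{ccm} with algebraic set systems that have small intersections. Assadi and
Sundaresan~\cite{as} recently proved a near-optimal tradeoff for that problem. In streaming set cover the
available sets arrive, and an algorithm fails by forgetting a useful one. In BMF every set is available from the
start and only the demands arrive, so a different construction is needed. Assigning a column to factors only
after the algorithm has passed it resembles the online coloring adversary of Halld\'orsson and
Szegedy~\cite{hs}. Gap problems for coloring in edge streams are studied in~\cite{asy}. Steps~1 and~2 of
Lemma~\ref{lem:no} use the restriction to a spread subfamily that is familiar from sunflower
lemmas~\cite{alwz}.

The algorithm of Theorem~\ref{thm:upper} is adaptive sampling, as introduced for real matrices by Deshpande et
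al.~\cite{drvw}. When $\OPT_k=0$ it reduces to the filtering method of Lattanzi et al.~\cite{lmsv}.

\section{Conclusion}
\label{sec:concl}

We showed that a multiplicative guarantee for BMF in $p$ passes costs space $m^{1/p}$, up to polynomial factors
in $k$ and $s$, over a wide range of the number of factors. With constantly many passes and polynomial space,
returning the frequent columns is nearly the best possible. Thus a multiplicative guarantee for a one-pass
algorithm such as \textsf{sofa} has to rest on assumptions about the input or its order.

Several questions remain. For $p\ge2$ and $\beta$ between $\sqrt s$ and $s^{1-\gamma}$, we determined the
exponent of $m$ only up to a factor $O(1/\gamma)$. For $\beta<p$, our lower bound holds but may not be tight. We
did not optimize the factors $\poly(k,s)$, so the lower bounds are informative only when $m$ is large compared
with $k$ and $s$. Finally, our hard instances depend on the order of the rows, and it would be interesting to
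know what one pass can achieve when that order is random.

\end{document}
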